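\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}[lem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\date{}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Cost Theorem for Multilevel Particle Filters for L\'evy-driven SDEs}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short and self-contained proof of the theorem of Jasra, Law and Osei on the multilevel particle filter (MLPF) for stochastic differential equations (SDEs) driven by L\'evy processes. The theorem bounds the cost of a mean square error $\cO(\varepsilon^2)$ in three regimes, the best bound being $\cO(\varepsilon^{-2})$. We treat the unnormalized weight of a particle as one of its coordinates. The analysis of the coupled filters then reduces to one scalar recursion and one sum of orthogonal terms. No convergence theorem for particle filters or Euler schemes is used. Adaptive resampling and normalizing constants are covered by the same argument.
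\end{abstract}

\section{Introduction}

SDEs driven by L\'evy processes are a standard model for quantities that move by jumps, such as asset prices and insurance reserves. When such a process is observed with noise at discrete times, one wants its conditional law given the data. The transition law can seldom be sampled. A particle filter must therefore be run on a discretized equation, and its cost grows with both the number of particles and the resolution.

Multilevel Monte Carlo (MLMC), due to Heinrich \cite{Hei} and Giles \cite{Giles}, saves work by placing most samples at coarse resolutions. Dereich and Heidenreich \cite{DH} developed it for L\'evy-driven SDEs. Jasra, Kamatani, Law and Zhou \cite{JKLZ} introduced the MLPF for diffusions, with a maximal coupling of resampling indices that also appears in \cite{CS}. Jasra, Law and Osei \cite{JLO} combined the two constructions. Their main result, \cite[Theorem 3.1]{JLO}, bounds the cost of reaching a given mean square error (MSE), and it is the result reproved here.

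The proof in \cite{JLO} imports the strong error theorem of \cite{DH}, derives four lemmas and a total variation bound, and then appeals to Appendices A--D of \cite{JKLZ}. Those appendices work with normalized measures. They set up a nonlinear recursion on the product space, and they bound separately the second moment and the bias of the error in a difference of two self-normalized estimates. They control the coupling by following the pairs of particles whose two members have the same ancestry. The later finite-sample analyses known to us build on this approach. In \cite{JKOZ} the bound for normalizing constants is deduced from the one for filters, \cite{JYH} expands the normalized measures into a martingale and a remainder, and \cite{JMO} again follows ancestries. Asymptotic variances are studied in \cite{JY}, and a lower bound on the variance for a related diffusion model is given in \cite{BDJ}.

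Three observations make this apparatus unnecessary. First, if the unnormalized weight is counted as a coordinate, the mean distance between paired particles obeys a one-step linear inequality. Ancestries are then not needed. Second, the unnormalized estimates are linear, so the error in their difference is exactly a sum of orthogonal terms, which that same distance controls. Third, one can normalize each filter on its own. With $N_l$ particles at level $l$ this leaves a remainder $\cO(1/N_l)$, and the usual choice of $N_l$ already gives $\sum_l 1/N_l=\cO(\varepsilon)$. Thus we never estimate a difference of two random ratios, the bias of such a difference, or a total variation distance between filters.

The individual tools are known. The martingale attached to unnormalized weights and the linearization of a ratio are classical for a single filter \cite{DM}; see \cite{WLH,Web} for versions with more general resampling. Unnormalized level differences are analysed, for a different algorithm, in \cite{FJLV}. The truncated distance between positions appears in \cite{JKLZ}, our Euler estimate is a fixed-time form of that in \cite{DH}, and the allocation of samples follows \cite{Giles,JKLZ}. Our contribution is the way these are combined for the coupled filter. From stochastic calculus we use only the well-posedness of Lipschitz SDEs, the It\^o isometry \cite{App} and Gronwall's lemma.

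Section \ref{sec:sde} describes the SDE and its coupled discretizations. Section \ref{sec:mlpf} presents the MLPF and the theorem. Section \ref{sec:ex} works out the rates in examples and is not used in the proof. Appendix \ref{app} proves every estimate on which the theorem rests.

\section{Approximation of L\'evy-driven SDEs}\label{sec:sde}

Let $X$ be a L\'evy process in $\bbR^{d'}$ and let $a:\bbR^d\to\bbR^{d\times d'}$. The signal solves
\begin{equation}\label{eq:sde}
\rd Y_t=a(Y_{t-})\,\rd X_t,\qquad Y_0=y_0\in\bbR^d .
\end{equation}
Observations are one time unit apart, so it is enough to describe the dynamics on $[0,1]$. We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\subsection{L\'evy Processes}

The driving process has triplet $(\nu,\Sigma,b)$ and L\'evy--It\^o decomposition
\[
X_t=\sqrt{\Sigma}\,W_t+bt+\int_0^t\!\!\int x\,\tilde\Pi(\rd s,\rd x).
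\]
Here $W$ is a Brownian motion and $\tilde\Pi$ is an independent compensated Poisson random measure with intensity $\rd s\,\nu(\rd x)$. Our four assumptions are those of \cite{JLO}, with the same numbers.

\begin{assumption}\label{ass:sde}
For some $C<\infty$:
\begin{itemize}
\item[{\rm (i)}] $|a(y)|\le C$ and $|a(y)-a(y')|\le C|y-y'|$ for all $y,y'\in\bbR^d$;
\item[{\rm (ii)}] $0<\int|x|^2\nu(\rd x)\le C^2$;
\item[{\rm (iii)}] $|\Sigma|<C^2$ and $|b|\le C$.
\end{itemize}
\end{assumption}

Equation \eqref{eq:sde} then has a unique strong solution from each starting point $y$. We denote it by $Y^\infty_t(y)$.

\subsection{Numerical Approximation}

Fix $S>1$ and set $h_l=S^{-l}$ for $l\ge0$. Choose $\delta_l>0$ with $\nu(|x|\ge\delta_l)=1/h_l$; Assumption \ref{ass:delta} below provides such a threshold. Let $X^l$ be $X$ with the jump integral restricted to $|x|\ge\delta_l$, that is,
\[
X^l_t=\sqrt{\Sigma}\,W_t+(b-F^l)t+\sum_{s\le t:\ |X_s-X_{s-}|\ge\delta_l}(X_s-X_{s-}),
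\qquad F^l=\int_{|x|\ge\delta_l}x\,\nu(\rd x).
\]
The grid at level $l$ starts at $T_0=0$. The point $T_{j+1}$ is the smallest of $T_j+h_l$, the first jump time of $X^l$ after $T_j$, and $1$. The Euler scheme $Y^l=Y^l(y)$ is defined by $Y^l_0=y$ and
\begin{equation}\label{eq:euler}
Y^l_t=Y^l_{T_j}+a(Y^l_{T_j})\big(X^l_t-X^l_{T_j}\big),\qquad T_j<t\le T_{j+1}.
\end{equation}
For $0\le l\le\infty$, let $Q^l(y,\cdot)$ be the law of $Y^l_1(y)$, and write $Q^lg(y)=\bbE[g(Y^l_1(y))]$.

\subsection{Coupled Sampling and the Strong Rate}

All the processes $Y^l(y)$ are built from the same $X$. For $l\ge1$, the coupled kernel $M^l((y,y'),\cdot)$ is the law of $(Y^l_1(y),Y^{l-1}_1(y'))$. To sample it, one draws the jumps of size at least $\delta_l$ and then draws $W$ on the union of the two grids \cite{DH,JLO}. Each coordinate follows \eqref{eq:euler} on its own grid, which gives the marginals $Q^l$ and $Q^{l-1}$ that \cite[Section 2.5]{JLO} requires.

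We call $\beta>0$ a \emph{strong rate} if, for some $C<\infty$,
\begin{equation}\label{eq:beta}
\sup_{y\in\bbR^d}\bbE\big|Y^l_1(y)-Y^{l-1}_1(y)\big|^2\le Ch_l^{\beta},\qquad l\ge1 .
\end{equation}
This is the inequality that fixes $\beta$ in the theorem of \cite{JLO}; see the proof of Lemma A.3 there. Put
\begin{equation}\label{eq:r}
r_l=\sigma^2(\delta_l)+|\Sigma|h_l+|b-F^l|^2h_l^2,\qquad
\sigma^2(\delta)=\int_{|x|<\delta}|x|^2\nu(\rd x).
\end{equation}
Lemma \ref{lem:sde} shows that every $\beta>0$ with $r_l=\cO(h_l^\beta)$ is a strong rate. The Cauchy--Schwarz inequality gives $|F^l|^2\le h_l^{-1}\int|x|^2\nu(\rd x)$, so that
\begin{equation}\label{eq:r2}
r_l\le\sigma^2(\delta_l)+Ch_l .
\end{equation}
The bound that \cite{JLO} takes from \cite{DH} is a multiple of $r_l$ if $\Sigma=0$, and of $\sigma^2(\delta_l)+h_l|\log h_l|$ otherwise. Every rate obtained in that way is therefore also proved here.

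\section{Multilevel Particle Filter for L\'evy-driven SDEs}\label{sec:mlpf}

\subsection{Filters and Normalizing Constants}

Let $G_k(y)$ be the likelihood of the $k$th observation when $Y_k=y$.

\begin{assumption}\label{ass:g}
For some $c>1$ and $C<\infty$, and all $k\ge1$ and $y,y'\in\bbR^d$,
\[
c^{-1}<G_k(y)<c,\qquad |G_k(y)-G_k(y')|\le C|y-y'| .
\]
\end{assumption}

For $0\le l\le\infty$ and bounded measurable $f$, the unnormalized and normalized filters at time $n$ are
\[
\hat\zeta^l_n(f)=\int f(y_n)\prod_{k=1}^nG_k(y_k)\,Q^l(y_{k-1},\rd y_k),
\qquad
\hat\eta^l_n(f)=\frac{\hat\zeta^l_n(f)}{\hat\zeta^l_n(1)} .
\]
The target is $\hat\eta^\infty_n(f)$.

\subsection{Multilevel Particle Filter}

The MLPF estimates each term of
$\hat\eta^L_n=\hat\eta^0_n+\sum_{l=1}^L(\hat\eta^l_n-\hat\eta^{l-1}_n)$
with an independent particle system.

Resampling uses the maximal coupling $(I,J)$ of two probability vectors $p$ and $q$. With probability $\sum_ip^i\wedge q^i$, a common index $I=J$ is drawn proportionally to $p\wedge q$. Otherwise $I$ and $J$ are drawn independently, proportionally to $p-p\wedge q$ and $q-p\wedge q$. We use only that
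\begin{equation}\label{eq:max}
I\sim p,\qquad J\sim q,\qquad \bbP(I\ne J)=\tfrac12\sum_i|p^i-q^i| .
\end{equation}

Algorithm \ref{alg} gives the system at level $l\ge1$. It has $N=N_l$ fine particles $U^i_k$ with weights $w^i_k$, and $N$ coarse particles $V^i_k$ with weights $z^i_k$. At level $0$ only the fine particles are present, and they move by $Q^0$. Let $\cF_k$ denote the history of the system up to the end of step $k$. A \emph{resampling rule} specifies, for each $k$, the event in $\cF_{k-1}$ on which step $k$ resamples. Resampling at every step is one such rule. So is the effective sample size criterion of \cite{JLO}, with any threshold $H$.

\begin{algorithm}[!ht]
\caption{\textbf{Coupled particle filter at level $l$}}\label{alg}
Set $U^i_0=V^i_0=y_0$ and $w^i_0=z^i_0=1$ for $i=1,\dots,N$. For $k=1,\dots,n$:
\begin{enumerate}
\item \emph{Selection.} Let
\[
\bar w=\frac1N\sum_iw^i_{k-1},\quad \bar z=\frac1N\sum_iz^i_{k-1},\quad
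p^i=\frac{w^i_{k-1}}{N\bar w},\quad q^i=\frac{z^i_{k-1}}{N\bar z}.
\]
If the rule calls for resampling, draw $(I_i,J_i)$ from the maximal coupling of $p$ and $q$, independently over $i$, and set
$(\hat U^i,\hat V^i,\hat w^i,\hat z^i)=(U^{I_i}_{k-1},V^{J_i}_{k-1},\bar w,\bar z)$.\\
If not, set $(\hat U^i,\hat V^i,\hat w^i,\hat z^i)=(U^i_{k-1},V^i_{k-1},w^i_{k-1},z^i_{k-1})$.
\item \emph{Mutation.} Independently over $i$, draw $(U^i_k,V^i_k)\sim M^l((\hat U^i,\hat V^i),\cdot)$.
\item \emph{Weighting.} Set $w^i_k=\hat w^iG_k(U^i_k)$ and $z^i_k=\hat z^iG_k(V^i_k)$.
\end{enumerate}
\end{algorithm}

The system at level $l$ returns
\[
Z^l_+(g)=\frac1N\sum_{i=1}^Nw^i_n\,g(U^i_n),\qquad
Z^l_-(g)=\frac1N\sum_{i=1}^Nz^i_n\,g(V^i_n),
\]
and the multilevel estimate is
\begin{equation}\label{eq:ml}
\hat\eta^{{\rm ML},L}_n(f)=\frac{Z^0_+(f)}{Z^0_+(1)}
+\sum_{l=1}^L\bigg(\frac{Z^l_+(f)}{Z^l_+(1)}-\frac{Z^l_-(f)}{Z^l_-(1)}\bigg).
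\end{equation}
We reset the weights to their mean after resampling, whereas \cite{JLO} resets them to $1/N$. A common factor changes neither $p$, $q$ nor the ratios in \eqref{eq:ml}. The particles and the estimate are thus those of \cite{JLO}.

\subsubsection{Theoretical Result}

Let $\cA$ be the space of bounded Lipschitz functions $f:\bbR^d\to\bbR$, and let $\|f\|$ be the sum of $\sup|f|$ and the Lipschitz constant of $f$.

\begin{assumption}\label{ass:delta}
For each $h>0$ the equation $\nu(|x|\ge\delta)=1/h$ has a solution $\delta(h)$, and $\delta(h)\le Ch^{\beta_1}$ for some $C,\beta_1>0$. We take $\delta_l=\delta(h_l)$.
\end{assumption}

\begin{assumption}\label{ass:cost}
For some $\gamma>0$, one draw from $M^l$ has expected cost $\cO(h_l^{-\gamma})$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{ass:sde}, \ref{ass:g}, \ref{ass:delta} and \ref{ass:cost} hold, let $\beta$ be as in \eqref{eq:beta}, and fix $n\ge0$. There is a $C<\infty$ with the following property. For each $\varepsilon\in(0,1/2]$ one can choose $L\ge1$ and $N_0,\dots,N_L$, in terms of $\varepsilon$, $\beta$, $\gamma$ and the step sizes alone, so that for every $f\in\cA$ and every resampling rule
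\[
\bbE\Big[\big(\hat\eta^{{\rm ML},L}_n(f)-\hat\eta^\infty_n(f)\big)^2\Big]\le C\|f\|^2\varepsilon^2,
\]
and the expected cost $\cC(\varepsilon)$ is as in Table \ref{tab}.
\end{theorem}

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||c|}
\hline
Regime & $\cC(\varepsilon)$\\ \hline\hline
$\beta>2\gamma$ & $\cO(\varepsilon^{-2})$\\ \hline
$\beta=2\gamma$ & $\cO(\varepsilon^{-2}\log(\varepsilon)^2)$\\ \hline
$\beta<2\gamma$ & $\cO(\varepsilon^{-2+(\beta-2\gamma)/\beta})$\\ \hline
\end{tabular}
\end{center}
\caption{Expected cost of the MLPF for an MSE of order $\varepsilon^2$.}\label{tab}
\end{table}

The case $H=1$ is \cite[Theorem 3.1]{JLO}, with the dependence on $f$ made explicit. For $\varepsilon>1/2$ one uses the choice made for $1/2$.

\begin{proof}
Write $\rho_l=h_l^{\beta/2}$. Proposition \ref{prop:mse} proves that, for all $L\ge1$ and $N_0,\dots,N_L\ge1$,
\begin{equation}\label{eq:mse}
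\big\|\hat\eta^{{\rm ML},L}_n(f)-\hat\eta^\infty_n(f)\big\|_2
\le C\|f\|\bigg\{\Big(\sum_{l=0}^L\frac{\rho_l}{N_l}\Big)^{1/2}+\sum_{l=0}^L\frac1{N_l}+\rho_L\bigg\}.
\end{equation}
Let $L$ be the first level with $\rho_L\le\varepsilon$, so that $L\ge1$ and $\rho_L>S^{-\beta/2}\varepsilon$. Set
\[
K=\sum_{l=0}^L(\rho_lh_l^{-\gamma})^{1/2}=\sum_{l=0}^Lh_l^{(\beta-2\gamma)/4},
\qquad
N_l=\big\lceil\varepsilon^{-2}K(\rho_lh_l^{\gamma})^{1/2}\big\rceil .
\]
Then $\sum_l\rho_l/N_l\le\varepsilon^2$. Since $\rho_l\ge\rho_L$, it follows that $\sum_l1/N_l\le\varepsilon^2/\rho_L\le S^{\beta/2}\varepsilon$. All three terms in \eqref{eq:mse} are therefore $\cO(\varepsilon)$.

The number inside the ceiling is at least $\varepsilon^{-2}\rho_l\ge S^{-\beta/2}$, so rounding changes it by a bounded factor. Selection and weighting take $\cO(N_l)$ operations per step. Hence
\[
\cC(\varepsilon)\le C\sum_{l=0}^LN_lh_l^{-\gamma}\le C\varepsilon^{-2}K^2 .
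\]
If $\beta>2\gamma$ then $K=\cO(1)$. If $\beta=2\gamma$ then $K=L+1=\cO(|\log\varepsilon|)$. If $\beta<2\gamma$ then $K^2=\cO(h_L^{(\beta-2\gamma)/2})=\cO(\varepsilon^{(\beta-2\gamma)/\beta})$.
\end{proof}

\begin{rem}
The same MSE and cost bounds hold for the estimate $Z^0_+(f)+\sum_{l=1}^L(Z^l_+(f)-Z^l_-(f))$ of $\hat\zeta^\infty_n(f)$. By Lemma \ref{lem:mart} it has mean $\hat\zeta^L_n(f)$ and variance at most $C\|f\|^2\sum_l\rho_l/N_l$. By \eqref{eq:bias} its bias is at most $C\|f\|\rho_L$.
\end{rem}

\section{Examples}\label{sec:ex}

Simulations of the algorithm can be found in \cite{JLO}. Here we only compute exponents. The grid at level $l$ has at most $2h_l^{-1}+1$ steps on average, so $\gamma=1$ whenever a jump can be sampled at bounded cost.

\subsection{Polynomial Rates}

Suppose that $\beta_1>1/2$ in Assumption \ref{ass:delta}. Splitting $\{0<|x|<\delta_l\}$ into the shells $\{\delta_{j+1}\le|x|<\delta_j\}$ gives
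\[
\sigma^2(\delta_l)\le\sum_{j\ge l}\delta_j^2/h_{j+1}\le Ch_l^{2\beta_1-1}.
\]
By \eqref{eq:r2}, $\min\{2\beta_1-1,1\}$ is then a strong rate.

The rate can be higher. Take $\Sigma=b=0$ and the truncated stable measure $\nu(\rd x)=|x|^{-1-\phi}\rd x$ on $0<|x|\le1$, with $0<\phi<2$. Then $F^l=0$, $\delta_l=\cO(h_l^{1/\phi})$ and $r_l=2\delta_l^{2-\phi}/(2-\phi)$. This recovers the rate $\beta=(2-\phi)/\phi$ of \cite[Section 4]{JLO}, and the cost is $\cO(\varepsilon^{-2})$ for $\phi<2/3$.

\subsection{A Process with No Strong Rate}

Table \ref{tab} presupposes, here as in \cite{JLO}, that \eqref{eq:beta} holds for some $\beta>0$. The appendix of \cite{JLO} treats this as a consequence of Assumption \ref{ass:delta}. That is correct for $\beta_1>1/2$, as just shown. It can fail otherwise, and then no polynomial cost bound need hold.

Take $d=d'=n=1$, $a\equiv G_1\equiv1$, $y_0=\Sigma=b=0$, and $\nu(\rd x)=|x|^{-3}(\log|x|)^{-2}\rd x$ on $0<|x|\le1/2$. Then $\sigma^2(\delta)=2/|\log\delta|$ for $\delta\le1/2$. Assumption \ref{ass:delta} holds with $\beta_1=1/2$ by Chebyshev's inequality. The density of $\nu$ is at least $|x|^{-2}$ on its support, so $h_L^{-1}\ge2(\delta_L^{-1}-2)$ and $|\log\delta_L|\le CL$. For $f=\cos$ the estimate \eqref{eq:ml} has mean $\bbE\cos X^L_1$. With $\psi=\int(1-\cos x)\nu(\rd x)$, its bias is
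\[
e^{-\psi}\Big(\exp\int_{|x|<\delta_L}(1-\cos x)\,\nu(\rd x)-1\Big)
\ge\tfrac13e^{-\psi}\sigma^2(\delta_L)\ge\frac1{CL}.
\]
An MSE of order $\varepsilon^2$ thus forces $L\ge1/(C\varepsilon)$, and a single path at level $L$ has $S^L$ jumps on average. The existence of $\beta$ therefore cannot be dropped from the theorem.

\appendix

\section{Theoretical results}\label{app}

Assumptions \ref{ass:sde}, \ref{ass:g} and \ref{ass:delta} are in force and $n$ is fixed. The constant $C$ may change from line to line. It may depend on $n$, $S$, $\beta$ and the model, but not on levels, particle numbers, starting points, test functions or the resampling rule. We write
\[
\rho_l=h_l^{\beta/2},\qquad D(u,v)=|u-v|\wedge1 .
\]
By Assumption \ref{ass:g}, $|G_k(u)-G_k(v)|\le CD(u,v)$. Moreover all the weights in Algorithm \ref{alg}, as well as $Z^l_\pm(1)$ and $\hat\zeta^l_n(1)$, lie in $[c^{-n},c^n]$.

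The first lemma is the only one that involves the L\'evy process.

\begin{lem}\label{lem:sde}
Let $r_l$ be as in \eqref{eq:r} and $r_\infty=0$. For $0\le l\le\infty$ and $u,v\in\bbR^d$,
\begin{equation}\label{eq:gron}
\bbE\big|Y^l_1(u)-Y^\infty_1(v)\big|^2\le C\big(|u-v|^2+r_l\big).
\end{equation}
In particular, \eqref{eq:beta} holds if $r_l=\cO(h_l^\beta)$. For any strong rate $\beta$, any $l\ge1$ and $j,m\in\{l-1,l,\infty\}$,
\begin{equation}\label{eq:step}
\bbE\,D\big(Y^j_1(u),Y^m_1(v)\big)\le C\big(D(u,v)+\rho_l\big).
\end{equation}
\end{lem}

\begin{proof}
Write $Y^l=Y^l(u)$ and $Y=Y^\infty(v)$. For $l<\infty$, let $\tau(s)$ be the last grid point strictly before $s$, and put $\bar Y_s=Y^l_{\tau(s)}$. For $l=\infty$, put $\bar Y_s=Y^l_{s-}$ and $X^l=X$. In both cases $\bar Y$ is adapted and left-continuous, and
\[
Y_t-Y^l_t=v-u+\int_0^t\big(a(Y_{s-})-a(\bar Y_s)\big)\rd X_s+\int_0^ta(\bar Y_s)\,\rd(X-X^l)_s .
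\]
The martingale $X-X^l$ consists of the compensated jumps smaller than $\delta_l$. As $a$ is bounded, the It\^o isometry bounds the second moment of the last integral by $Cr_l$. To the first integral we apply the isometry, with Cauchy--Schwarz for the drift. This shows that $e(t)=\bbE|Y_t-Y^l_t|^2$ is bounded on $[0,1]$. Since $a$ is Lipschitz and a fixed time is almost surely not a jump time, it also gives
\[
e(t)\le C\Big(|u-v|^2+r_l+\int_0^te(s)\,\rd s+\int_0^1\bbE|Y^l_{s-}-\bar Y_s|^2\rd s\Big).
\]
The last term vanishes for $l=\infty$. For $l<\infty$, the process $X^l$ has no jump in $(\tau(s),s)$, so
\[
Y^l_{s-}-\bar Y_s=a(\bar Y_s)\Big(\sqrt\Sigma\,(W_s-W_{\tau(s)})+(b-F^l)(s-\tau(s))\Big).
\]
The grid is independent of $W$ and $s-\tau(s)\le h_l$, so this has second moment at most $Cr_l$. Gronwall's lemma yields \eqref{eq:gron}. Comparing both $Y^l_1(y)$ and $Y^{l-1}_1(y)$ with $Y^\infty_1(y)$ proves the claim about \eqref{eq:beta}.

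Now let $\beta$ be any strong rate. Since $\delta_l\to0$, \eqref{eq:r2} gives $r_l\to0$, and so $Y^l_1(u)\to Y^\infty_1(u)$ in $L^2$. Summing the $L^2$ bounds \eqref{eq:beta} gives
$\|Y^j_1(u)-Y^\infty_1(u)\|_2\le C\sum_{i\ge l}\rho_i\le C\rho_l$, and likewise for $m$ and $v$. Together with \eqref{eq:gron} at level $\infty$, this yields $\|Y^j_1(u)-Y^m_1(v)\|_2\le C(|u-v|+\rho_l)$. This proves \eqref{eq:step} when $|u-v|\le1$. Otherwise \eqref{eq:step} holds because $D\le1$.
\end{proof}

From now on $\beta$ is a strong rate. For bounded measurable $g$ and $0\le l\le\infty$, define
\[
P^l_ng=g,\qquad P^l_{k-1}g=Q^l\big(G_k\,P^l_kg\big),\quad 1\le k\le n,
\]
so that $\hat\zeta^l_n(g)=P^l_0g(y_0)$. For two bounded measurable functions, let $[g,g']_l$ be the least $\kappa$ such that
\[
|g(u)|\le\kappa,\qquad |g'(v)|\le\kappa,\qquad |g(u)-g'(v)|\le\kappa\big(D(u,v)+\rho_l\big)
\qquad\text{for all }u,v .
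\]
Note that $[f,f]_l\le2\|f\|$ for $f\in\cA$.

\begin{lem}\label{lem:back}
For $l\ge1$, $j,m\in\{l-1,l,\infty\}$ and $0\le k\le n$, we have $[P^j_kg,P^m_kg']_l\le C[g,g']_l$. Consequently, for $f\in\cA$,
\begin{equation}\label{eq:bias}
|\hat\zeta^j_n(f)-\hat\zeta^m_n(f)|+|\hat\eta^j_n(f)-\hat\eta^m_n(f)|\le C\|f\|\rho_l .
\end{equation}
\end{lem}

\begin{proof}
Let $\kappa=[g,g']_l$. By Assumption \ref{ass:g} and \eqref{eq:step} respectively,
\begin{align*}
|G_k(u)g(u)-G_k(v)g'(v)|&\le c\,|g(u)-g'(v)|+\kappa|G_k(u)-G_k(v)|\le C\kappa\big(D(u,v)+\rho_l\big),\\
|Q^jg(u)-Q^mg'(v)|&\le\kappa\big(\bbE\,D(Y^j_1(u),Y^m_1(v))+\rho_l\big)\le C\kappa\big(D(u,v)+\rho_l\big).
\end{align*}
The functions on the left are bounded by $c\kappa$. Thus multiplying by $G_k$ and applying $(Q^j,Q^m)$ each increase $[\cdot,\cdot]_l$ by at most a constant factor. Iterating proves the first claim. Taking $k=0$, $g=g'=f$ and $u=v=y_0$ bounds the first term in \eqref{eq:bias}. The second follows on using this for $f$ and for $1$, since the denominators are at least $c^{-n}$.
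\end{proof}

Next consider Algorithm \ref{alg} at a level $l\ge1$. We measure the distance between its two halves, weights included, by
\[
\Delta_k=\frac1N\sum_{i=1}^N\Big(D(U^i_k,V^i_k)+|w^i_k-z^i_k|\Big).
\]

\begin{lem}\label{lem:dist}
For $l\ge1$ and $0\le k\le n$, we have $\bbE\Delta_k\le C\rho_l$.
\end{lem}

\begin{proof}
Let $\hat\Delta$ be the same average formed just after the selection in step $k$. Without resampling, $\hat\Delta=\Delta_{k-1}$. With resampling, we have $|\bar w-\bar z|\le\Delta_{k-1}$ and
\[
p^i-q^i=\frac{w^i_{k-1}-z^i_{k-1}}{N\bar w}+q^i\,\frac{\bar z-\bar w}{\bar w}.
\]
By \eqref{eq:max}, $\bbP(I_i\ne J_i\mid\cF_{k-1})\le c^n\Delta_{k-1}$. We bound $D$ by $1$ on the event $I_i\ne J_i$, and use $p^j\le c^{2n}/N$, to get
\[
\bbE[\hat\Delta\mid\cF_{k-1}]\le\sum_jp^jD(U^j_{k-1},V^j_{k-1})+c^n\Delta_{k-1}+|\bar w-\bar z|\le C\Delta_{k-1}.
\]
Weighting gives $|w^i_k-z^i_k|\le c|\hat w^i-\hat z^i|+CD(U^i_k,V^i_k)$. Applying \eqref{eq:step} to the mutation, we obtain
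\[
\bbE\Delta_k\le C(\bbE\hat\Delta+\rho_l)\le C(\bbE\Delta_{k-1}+\rho_l).
\]
Since $\Delta_0=0$, the lemma follows by induction.
\end{proof}

\begin{lem}\label{lem:mart}
Let $g,g'$ be bounded and measurable. For $l\ge0$,
\begin{equation}\label{eq:single}
\bbE Z^l_+(g)=\hat\zeta^l_n(g),\qquad
\|Z^l_+(g)-\hat\zeta^l_n(g)\|_4\le C\sup|g|\,N^{-1/2}.
\end{equation}
For $l\ge1$ the same holds with $Z^l_-$ and $\hat\zeta^{l-1}_n$, and
\begin{equation}\label{eq:var}
{\rm Var}\big(Z^l_+(g)-Z^l_-(g')\big)\le C[g,g']_l^2\,\rho_l/N .
\end{equation}
\end{lem}

\begin{proof}
Put $\xi^i_k=w^i_k\,P^l_kg(U^i_k)$. Given $\cF_{k-1}$ and the outcome of the selection, $\xi^i_k$ has mean $\hat w^iP^l_{k-1}g(\hat U^i)$. Without resampling this equals $\xi^i_{k-1}$. With resampling, its mean given $\cF_{k-1}$ is
\[
\bar w\sum_jp^jP^l_{k-1}g(U^j_{k-1})=\frac1N\sum_j\xi^j_{k-1}.
\]
In both cases $\sum_i\bbE[\xi^i_k\mid\cF_{k-1}]=\sum_i\xi^i_{k-1}$. Since $\xi^i_0=\hat\zeta^l_n(g)$, telescoping gives
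\begin{equation}\label{eq:mart}
Z^l_+(g)-\hat\zeta^l_n(g)=\frac1N\sum_{k=1}^n\sum_{i=1}^N\Big(\xi^i_k-\bbE[\xi^i_k\mid\cF_{k-1}]\Big).
\end{equation}
The right side has mean zero. Given $\cF_{k-1}$, the $N$ quadruples $(U^i_k,V^i_k,w^i_k,z^i_k)$ are independent, and $|\xi^i_k|\le C\sup|g|$. A sum of $N$ independent centred variables bounded by $\kappa$ has fourth moment at most $3N^2\kappa^4$, as one sees by expanding the power. Applying this conditionally for each $k$, and then Minkowski's inequality, proves \eqref{eq:single}. The coarse half is treated in the same way, with $\chi^i_k=z^i_k\,P^{l-1}_kg'(V^i_k)$ in place of $\xi^i_k$.

For \eqref{eq:var} we may assume $[g,g']_l\le1$. Subtract the coarse version of \eqref{eq:mart} from the fine one. The resulting $nN$ terms are orthogonal: for different $k$ because they are martingale differences, and for equal $k$ by conditional independence. Hence
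\[
{\rm Var}\big(Z^l_+(g)-Z^l_-(g')\big)\le\frac1{N^2}\sum_{k=1}^n\sum_{i=1}^N\bbE(\xi^i_k-\chi^i_k)^2 .
\]
The variables $\xi^i_k$ and $\chi^i_k$ are bounded by $C$, so Lemma \ref{lem:back} gives
\[
(\xi^i_k-\chi^i_k)^2\le C|\xi^i_k-\chi^i_k|\le C\big(|w^i_k-z^i_k|+D(U^i_k,V^i_k)+\rho_l\big).
\]
The variance is therefore at most $CN^{-1}\sum_k(\bbE\Delta_k+\rho_l)$, and Lemma \ref{lem:dist} gives \eqref{eq:var}.
\end{proof}

It remains to normalize and to sum over the levels.

\begin{proposition}\label{prop:mse}
Inequality \eqref{eq:mse} holds for all $L\ge1$, $N_0,\dots,N_L\ge1$ and $f\in\cA$.
\end{proposition}

\begin{proof}
Assume $\|f\|\le1$ and put $f_l=(f-\hat\eta^l_n(f))/\hat\zeta^l_n(1)$. Then $\hat\zeta^l_n(f_l)=0$ and $|f_l|\le2c^n$. By \eqref{eq:bias}, the numbers $\hat\eta^l_n(f)$ and $1/\hat\zeta^l_n(1)$ change by at most $C\rho_l$ when $l$ is replaced by $l-1$. Hence $[f_l,f_{l-1}]_l\le C$ for $l\ge1$. Linearity of $Z^l_+$ gives the identity
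\[
\frac{Z^l_+(f)}{Z^l_+(1)}-\hat\eta^l_n(f)
=Z^l_+(f_l)+Z^l_+(f_l)\,\frac{\hat\zeta^l_n(1)-Z^l_+(1)}{Z^l_+(1)} .
\]
By Cauchy--Schwarz and \eqref{eq:single}, the last term has $L^2$ norm at most
\[
c^n\,\|Z^l_+(f_l)\|_4\,\|Z^l_+(1)-\hat\zeta^l_n(1)\|_4\le C/N_l .
\]
The same holds for $Z^l_-$, with $\hat\eta^{l-1}_n$, $\hat\zeta^{l-1}_n$ and $f_{l-1}$. Substituting in \eqref{eq:ml}, we find
\[
\hat\eta^{{\rm ML},L}_n(f)-\hat\eta^L_n(f)
=Z^0_+(f_0)+\sum_{l=1}^L\big(Z^l_+(f_l)-Z^l_-(f_{l-1})\big)+R,
\qquad \|R\|_2\le C\sum_{l=0}^L\frac1{N_l}.
\]
The $L+1$ terms before $R$ are independent, and they are centred by \eqref{eq:single}. The term at level $l$ has variance at most $C\rho_l/N_l$. This is \eqref{eq:var} for $l\ge1$, and it follows from \eqref{eq:single} for $l=0$, as $\rho_0=1$. Their sum thus has $L^2$ norm at most $C(\sum_l\rho_l/N_l)^{1/2}$. Finally, $|\hat\eta^L_n(f)-\hat\eta^\infty_n(f)|\le C\rho_L$ by \eqref{eq:bias}, and the triangle inequality gives \eqref{eq:mse}.
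\end{proof}

\begin{thebibliography}{99}

\bibitem{App}
Applebaum, D. (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press.

\bibitem{BDJ}
Beh, J., Del Moral, P. \& Jasra, A. (2026). Multilevel filtering on manifolds with light Schr\"odinger bridges. arXiv:2611.22443.

\bibitem{CS}
Chopin, N. \& Singh, S. S. (2015). On particle Gibbs sampling. \emph{Bernoulli} \textbf{21}, 1855--1883.

\bibitem{DM}
Del Moral, P. (2004). \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer.

\bibitem{DH}
Dereich, S. \& Heidenreich, F. (2011). A multilevel Monte Carlo algorithm for L\'evy-driven stochastic differential equations. \emph{Stochastic Process. Appl.} \textbf{121}, 1565--1587.

\bibitem{FJLV}
Franks, J., Jasra, A., Law, K. J. H. \& Vihola, M. (2018). Unbiased inference for discretely observed hidden Markov model diffusions. arXiv:1807.10259.

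\bibitem{Giles}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} \textbf{56}, 607--617.

\bibitem{Hei}
Heinrich, S. (2001). Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 58--67. Springer.

\bibitem{JKLZ}
Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2017). Multilevel particle filters. \emph{SIAM J. Numer. Anal.} \textbf{55}, 3068--3096. arXiv:1510.04977.

\bibitem{JKOZ}
Jasra, A., Kamatani, K., Osei, P. P. \& Zhou, Y. (2016). Multilevel particle filters: normalizing constant estimation. arXiv:1605.04963.

\bibitem{JLO}
Jasra, A., Law, K. J. H. \& Osei, P. P. (2018). Multilevel particle filters for L\'evy-driven stochastic differential equations. arXiv:1804.04444.

\bibitem{JMO}
Jasra, A., Maama, M. \& Ombao, H. (2023). Antithetic multilevel particle filters. arXiv:2301.12371.

\bibitem{JY}
Jasra, A. \& Yu, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

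\bibitem{JYH}
Jasra, A., Yu, F. \& Heng, J. (2019). Multilevel particle filters for the non-linear filtering problem in continuous time. arXiv:1907.06328.

\bibitem{Web}
Webber, R. J. (2019). Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.

\bibitem{WLH}
Whiteley, N., Lee, A. \& Heine, K. (2016). On the role of interaction in sequential Monte Carlo algorithms. \emph{Bernoulli} \textbf{22}, 494--529. arXiv:1309.2918.

\end{thebibliography}

\end{document}
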